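\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Cov}{Cov}

\title{Auxiliary RVs of the Multivariate Gaussian Gray--Wyner Network: Uniqueness and Sharp Relative-Entropy Stability for Weights Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted sum rate of the lossy Gray--Wyner network for nondegenerate multivariate Gaussian sources of total dimension $p$, with square-error distortions. The common rate has weight one and the private rates have weights strictly below one. Stylianou, Charalambous and van Schuppen state that the minimum is attained by some Gaussian auxiliary random variable (RV) $W$. We show that every optimal $W$ makes the source conditionally Gaussian, with one and the same covariance $K$, and we make this quantitative. If $W$ is within $\delta\le1$ of the minimum, then the conditional law of the source is, on average, within relative entropy $C\delta(p+\ln(1/\delta))$ of a Gaussian law of covariance $K$. The constant depends only on the number of decoders, the largest weight, and a measure of the correlation between the sources. Neither the term $p$ nor the logarithm can be reduced, and the conclusion can fail when a weight equals one. We also find the loss from using a discrete $W$. If the least dimension $r$ of an optimal Gaussian $W$ is positive, the loss is $\exp(-\Theta(M^{1/r}))$ when $W$ takes at most $M$ values, and $\exp(-\Theta(e^{2h/r}))$ when $W$ has entropy at most $h$.
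\end{abstract}

\section{Introduction, Literature Review, Main Results}

In the network of Gray and Wyner \cite{GW}, an encoder observes a memoryless source $X=(X_1,\dots,X_L)$. It sends a common message of rate $R_0$ to all decoders and a private message of rate $R_i$ to decoder $i$, which reproduces $X_i$ with distortion $\Delta_i$. The original network has $L=2$. We allow any $L\ge2$, since the proofs are the same. For $L=2$, it is shown in \cite[Theorem 8]{GW} that the achievable rate region is the closure of the set of triples with
\[
R_0\ge I(X;W),\qquad R_i\ge R_{X_i|W}(\Delta_i),
\]
for some auxiliary RV $W$, where $R_{X_i|W}$ is the conditional rate distortion function (RDF). The region is determined by the weighted sum rates
\begin{equation}\label{eq:T}
T=\inf_W F(W),\qquad F(W)= I(X;W)+\sum_{i=1}^L\alpha_iR_{X_i|W}(\Delta_i),\qquad 0\le\alpha_i\le1 .
\end{equation}
Throughout this paper $W$ takes values in an arbitrary measurable space, and
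\begin{equation}\label{eq:source}
X_i\in\R^{p_i},\quad p=\sum_ip_i,\quad X\sim G(0,Q),\quad Q\succ0,\quad \Delta_i>0,
\end{equation}
where $G(m,Q)$ is the Gaussian law with mean $m$ and covariance $Q$. Distortions are square-error.

For a pair of scalar Gaussian RVs, Sula and Gastpar \cite{SG} proved that a Gaussian $W$ is optimal when the sum of the private rates is constrained. Yu \cite{Yu} gave the whole region of such a pair in closed form, and Zhou and Yu \cite{ZY} recently gave its second-order region. For two multivariate sources, the main theorem of Stylianou, Charalambous and van Schuppen \cite{SCS} states that the infimum in \eqref{eq:T} may be restricted to jointly Gaussian $(X,W)$, even though continuous, countable and finite valued $W$ are all admissible. That theorem does not say whether other optimizers exist, what a nearly optimal $W$ looks like, or how much is lost by a countable or finite valued $W$. These are the questions answered here.

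The Gray--Wyner problem is known to be related to Brascamp--Lieb inequalities \cite{LCCV}. The equality cases of those inequalities are described in \cite{Val,CCE,ACZ}. Their sharp stability in Hellinger distance was recently proved by Ammari \cite{Am}, and extended to unattained constants by Ammari and Figalli \cite{AF}. Our estimate is in relative entropy, which Hellinger distance does not control, and we determine its dependence on the dimension. No such estimate holds for the Brascamp--Lieb deficit in general (Remark~\ref{rem:bump}). It holds here because the conditional laws must average to the Gaussian law of the source.

Our proof starts from Lehec's derivation \cite{Leh} of the Brascamp--Lieb inequality by the F\"ollmer process \cite{Fol}. Eldan and Mikulincer \cite{EM} used that process to prove stability of the Shannon--Stam inequality for log-concave laws. The conditional laws met here need not be log-concave. For discrete $W$, we combine the stability estimate with the trigonometric moment method that Ma, Wu and Yang \cite{MWY} developed for approximation by finite Gaussian mixtures.

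\emph{Main Results of this Paper.} Assume \eqref{eq:source} and $\alpha_i\le\bar\alpha<1$ for all $i$. Write $\delta(W)=F(W)-T$.

(1) Theorem~\ref{thm:main} states that there is a unique matrix $K$ such that $W$ is optimal if and only if $\PP_{X|W}=G(\E[X|W],K)$ almost surely. Moreover, $\delta(W)\le\delta$ implies
\[
\E\, D\big(\PP_{X|W}\,\big\|\,G(\E[X|W],K)\big)\le C\,\delta\,\big(p+\ln^+(1/\delta)\big).
\]
The constant $C$ depends only on $L$, $\bar\alpha$ and the correlation parameter $\kappa$ of \eqref{eq:kappa} below. It does not depend on the dimensions or the distortions. Corollary~\ref{cor:codes} gives the same bound for codes of every block length.

(2) Theorem~\ref{thm:sharp} shows that the logarithm is necessary whenever $K\ne Q$, and that $p+\ln(1/\delta)$ is the exact order for a family of sources with fixed $L,\bar\alpha,\kappa$. Remark~\ref{rem:one} shows that the condition $\bar\alpha<1$ cannot be dropped.

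(3) Corollary~\ref{cor:dim} shows that the least dimension of an optimal Gaussian $W$ is $r=\rank(Q-K)\le p-\max_ip_i$. It computes $r$ for two sources at small distortions.

(4) Theorem~\ref{thm:discrete} shows that, if $r\ge1$, the least value of $\delta(W)$ is $\exp(-\Theta(M^{1/r}))$ over RVs with at most $M$ values, and $\exp(-\Theta(e^{2h/r}))$ over RVs with entropy at most $h$.

The statement of \cite{SCS} about $T$ is recovered for all weights in Theorem~\ref{thm:deficit}, and we do not claim it as new. We prove it independently because we need a remainder term. The argument of \cite{SCS} bounds the terms of $F$ one at a time. However, for a given conditional covariance, a Gaussian conditional law minimizes $I(X;W)$ but maximizes the RDFs, so we treat the terms together.

\section{The Weighted Sum Rate as an Entropy Deficit}

\emph{Notation.} Logarithms are natural and $\ln^+x=\max\{0,\ln x\}$. For a $p\times p$ matrix $A$, the diagonal blocks are $A_{ii}\in\R^{p_i\times p_i}$, and $\bd(A)=\diag(A_{11},\dots,A_{LL})$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For an orthogonal projection $P$, put $P^\perp=I-P$. Let $Q_{X|W}=\E\Cov(X|W)$. If $V$ takes values in a given subspace of a Euclidean space, $\cD(V|W)$ is the expected relative entropy of $\PP_{V|W}$ with respect to the standard Gaussian law on that subspace. Fix $\kappa>0$ such that
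\begin{equation}\label{eq:kappa}
Q\succeq\kappa\bd(Q).
\end{equation}
For $L=2$, one can take $\kappa=1-\rho_1$, where $\rho_1$ is the largest canonical correlation of $X_1$ and $X_2$.

We need two intermediate results: the multipliers of the Gaussian problem, and a representation of relative entropy. We begin with the first.

Let $\varphi(x)=x$ for $0\le x\le1$ and $\varphi(x)=1+\ln x$ for $x\ge1$. By reverse water-filling, the RDF of $G(0,S)$ at distortion $\Delta_i$ is
\begin{equation}\label{eq:wf}
R_i^G(S)=\max_{\lambda\ge0}\ell_i(S,\lambda),\qquad \ell_i(S,\lambda)=\tfrac12\tr\varphi(\lambda S)-\tfrac12\lambda\Delta_i .
\end{equation}
If $S\succ0$ has eigenvalues $\sigma_j$, then
\[
2\,\partial_\lambda\ell_i=\sum_j\min(\sigma_j,1/\lambda)-\Delta_i,\qquad 2\,\nabla_S\ell_i=\min(\lambda I,S^{-1}),
\]
where the last minimum is taken eigenvalue by eigenvalue. The maximum in \eqref{eq:wf} can therefore be restricted to $\lambda\le p_i/\Delta_i$, and $R_i^G$ is Lipschitz.

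For $0\prec K\preceq Q$, consider the realization $X=W+Z$ with $W\sim G(0,Q-K)$ and $Z\sim G(0,K)$ independent. For this $W$, the value $F(W)$ is
\[
f(K)=\frac12\ln\frac{\det Q}{\det K}+\sum_i\alpha_iR_i^G(K_{ii}).
\]
We call $(K,\lambda,\Psi)$ a \emph{stationary triple} if $0\prec K\preceq Q$, each $\lambda_i$ maximizes $\ell_i(K_{ii},\cdot)$, and, with $G_i=\min(\lambda_iI,K_{ii}^{-1})$,
\begin{equation}\label{eq:kkt}
K^{-1}=\Psi+\diag(\alpha_1G_1,\dots,\alpha_LG_L),\qquad\Psi\succeq0,\qquad\Psi(Q-K)=0 .
\end{equation}

\begin{lemma}\label{lem:kkt}
(a) For all weights $\alpha_i\ge0$, the function $f$ attains its minimum, and each minimizer belongs to a stationary triple.

(b) Suppose that $\alpha_i\le\bar\alpha<1$ for all $i$, and put $\nu=\kappa(1-\bar\alpha)$. Every stationary triple satisfies $\Psi_{ii}\succ0$ and $K\succeq\nu\bd(Q)$. In particular, $K\succeq\nu\bd(K)$ and $Q\preceq(L/\nu)K$.
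\end{lemma}

\begin{proof}
(a) The function $f$ is continuous and tends to infinity as $\det K\to0$, so it has a minimizer $K$. The maximizer of $\ell_i(K_{ii},\cdot)$ is unique unless $\tr K_{ii}=\Delta_i$. In that case the maximizers form the interval $[0,1/\|K_{ii}\|]$, on which $G_i=\lambda_iI$. Hence, as the $\lambda_i$ range over the maximizers, the matrices $K^{-1}-\diag(\alpha_iG_i)$ form a compact convex set $\mathcal S$.

By Danskin's theorem, the directional derivative of $f$ at $K$ in the direction $K'-K$ is $-\frac12\min_{\Psi\in\mathcal S}\tr\Psi(K'-K)$. It is nonnegative for all $0\preceq K'\preceq Q$. By the minimax theorem, a single $\Psi\in\mathcal S$ satisfies $\tr\Psi(K'-K)\le0$ for all such $K'$. Taking $K'=K-xx^T$ with $x$ small gives $\Psi\succeq0$. Taking $K'=Q$ then gives $\Psi(Q-K)=0$.

(b) Since $0\preceq\Psi\preceq K^{-1}$, we have $\Psi Q\Psi=\Psi K\Psi\preceq\Psi$. Thus $Q^{1/2}\Psi Q^{1/2}$ dominates its own square, and so $\Psi\preceq Q^{-1}\preceq\kappa^{-1}\bd(Q)^{-1}$. Next,
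\[
K_{ii}^{-1}\preceq(K^{-1})_{ii}=\Psi_{ii}+\alpha_iG_i\preceq\Psi_{ii}+\bar\alpha K_{ii}^{-1}.
\]
Therefore $\Psi_{ii}\succeq(1-\bar\alpha)K_{ii}^{-1}\succ0$, and $G_i\preceq K_{ii}^{-1}\preceq\nu^{-1}Q_{ii}^{-1}$. By \eqref{eq:kkt},
\[
K^{-1}\preceq(\kappa^{-1}+\bar\alpha\nu^{-1})\bd(Q)^{-1}=\nu^{-1}\bd(Q)^{-1}.
\]
The last two claims follow from $K\preceq Q\preceq L\bd(Q)$.
\end{proof}

A stationary triple gives a decomposition of the identity. Let $E_i$ be the matrix with $X_i=E_iX$, and put $U_i=K_{ii}^{-1/2}E_iK^{1/2}$, so that $U_iU_i^T=I$. For $0<s<1$, let $\Pi_i(s)$ be the spectral projection of $\Theta_i=\min(\lambda_iK_{ii},I)$ for the eigenvalues greater than $s$. Then $P_i(s)=U_i^T\Pi_i(s)U_i$ is an orthogonal projection of $\R^p$ and is piecewise constant in $s$. List its values as $P_k$, $k\in\cJ_i$, with disjoint finite index sets $\cJ_i$. Let $c_k$ be $\alpha_i$ times the length of the interval on which $P_k$ is taken. Define
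\[
A_0=K^{1/2}\Psi K^{1/2},\qquad A_i=\sum_{k\in\cJ_i}c_kP_k=\alpha_iU_i^T\Theta_iU_i .
\]
Since $\Theta_i=K_{ii}^{1/2}G_iK_{ii}^{1/2}$, equation \eqref{eq:kkt} becomes
\begin{equation}\label{eq:id}
A_0+\sum_{i=1}^LA_i=A_0+\sum_kc_kP_k=I,\qquad\sum_{k\in\cJ_i}c_k=\alpha_i .
\end{equation}
For an auxiliary RV $W$, define
\[
m=\E[X|W],\qquad Y=K^{-1/2}(X-m),\qquad D(W)=\cD(Y|W)=\E\,D\big(\PP_{X|W}\,\|\,G(m,K)\big).
\]
Writing both sides in terms of $h(X|W)$ shows that
\begin{equation}\label{eq:I}
I(X;W)=\frac12\ln\frac{\det Q}{\det K}+D(W)-\frac12\tr(Q_Y-I),\qquad Q_Y=\E[YY^T].
\end{equation}
From now on $I(X;W)<\infty$, or equivalently $D(W)<\infty$.

The second intermediate result collects known properties of the F\"ollmer process \cite{Fol,Leh,EM}, applied conditionally on $W$.

\begin{lemma}\label{lem:fol}
Let $b_t$ be a standard Brownian bridge in $\R^p$, independent of $(Y,W)$. Put
\[
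Y_t=tY+b_t,\qquad\cF_t=\sigma(W,Y_s:s\le t),\qquad u_t=\frac{\E[Y|\cF_t]-Y_t}{1-t}.
\]
Then $u_t$ is a function of $(W,Y_t)$, and $B_t=Y_t-\int_0^tu_s\,ds$ is an $\cF_t$-Brownian motion. On $[0,1)$,
\[
du_t=H_t\,dB_t,\qquad H_t=\frac{\Cov(Y|\cF_t)}{(1-t)^2}-\frac{I}{1-t}.
\]
Moreover, with $g(t)=\E|u_t|^2$,
\[
\Gamma(t):=\E\,D\big(\PP_{Y_t|W}\,\|\,G(0,tI)\big)=\frac12\int_0^tg(s)\,ds,\qquad0<t\le1 .
\]
\end{lemma}

The lemma also applies to $P_kY$, with the bridge $P_kb_t$ on the range of $P_k$. Denote the resulting objects by $\cF_t^k$, $u_t^k$, $B^k_t$ and $H_t^k=P_kH_t^kP_k$. Since $\cF^k_t\subset\cF_t$, the tower property gives $u_t^k=\E[P_ku_t|\cF_t^k]$. Define
\[
e_t^k=P_ku_t-u_t^k,\qquad\epsilon(t)=\E[u_t^TA_0u_t]+\sum_kc_k\E|e_t^k|^2 .
\]
Because $\E[Y|W]=0$, we have $u_0=e_0^k=0$. Because $Y$ has moments of all orders, so do $u_t$, $e_t^k$, $H_t$ and $H_t^k$, uniformly on compact subintervals of $[0,1)$. In particular, all stochastic integrals below are martingales.

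\begin{theorem}\label{thm:deficit}
Let $\alpha_i\ge0$ and let $(K,\lambda,\Psi)$ be a stationary triple. For every $W$ with $I(X;W)<\infty$,
\begin{equation}\label{eq:deficit}
F(W)-f(K)\ \ge\ \cD(Y|W)-\sum_kc_k\cD(P_kY|W)\ =\ \frac12\int_0^1\epsilon(t)\,dt\ \ge\ 0 .
\end{equation}
Consequently $T=f(K)=\min f$.
\end{theorem}

\begin{proof}
We first show that, for each $i$,
\begin{equation}\label{eq:rdf}
R_{X_i|W}(\Delta_i)\ge R_i^G(K_{ii})+\int_0^1\Big[\tfrac12\tr P_i(s)(Q_Y-I)-\cD(P_i(s)Y|W)\Big]ds .
\end{equation}
If $\lambda_i=0$, the right side is zero. Let $\lambda_i>0$, and let $\widehat X_i$ satisfy $\E|X_i-\widehat X_i|^2\le\Delta_i$ and $I(X_i;\widehat X_i|W)<\infty$.

Work in an orthonormal eigenbasis of $K_{ii}$, with eigenvalues $\sigma_j$, and put $\theta_j=\min(\lambda_i\sigma_j,1)$. Let $d_j$ be the second moment of the $j$th coordinate of $K_{ii}^{-1/2}(X_i-\widehat X_i)$. Then $d_j>0$, since the information is finite, and $\sum_j\sigma_jd_j\le\Delta_i$.

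The vector $V=\Pi_i(s)U_iY=\Pi_i(s)K_{ii}^{-1/2}(X_i-E_im)$ is an isometric copy of $P_i(s)Y$. Subtracting from $V$ a function of $(W,\widehat X_i)$ leaves $\Pi_i(s)K_{ii}^{-1/2}(X_i-\widehat X_i)$. Data processing and the maximum entropy bound therefore give
\begin{align*}
I(X_i;\widehat X_i|W)&\ge h(V|W)-\frac12\sum_{j:\theta_j>s}\ln(2\pi e\,d_j)\\
&=\frac12\tr P_i(s)(Q_Y-I)-\cD(P_i(s)Y|W)-\frac12\sum_{j:\theta_j>s}\ln d_j .
\end{align*}
Integrate over $s\in(0,1)$. The last term becomes $-\frac12\sum_j\theta_j\ln d_j$. Minimizing over $d>0$ shows that
\[
-\theta_j\ln d+\lambda_i\sigma_jd\ \ge\ \theta_j+\theta_j\ln(\lambda_i\sigma_j/\theta_j)=\varphi(\lambda_i\sigma_j).
\]
Hence $-\frac12\sum_j\theta_j\ln d_j\ge\ell_i(K_{ii},\lambda_i)=R_i^G(K_{ii})$, which proves \eqref{eq:rdf}.

Multiply \eqref{eq:rdf} by $\alpha_i$, sum over $i$, and add \eqref{eq:I}. By \eqref{eq:id}, the trace terms add up to
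\[
\tfrac12\tr A_0(I-Q_Y)=\tfrac12\tr\Psi(K-Q_{X|W})=\tfrac12\tr\Psi(Q-Q_{X|W})\ge0 .
\]
This gives the first inequality of \eqref{eq:deficit}.

The equality in \eqref{eq:deficit} is Lehec's computation \cite{Leh}. By Lemma~\ref{lem:fol}, the middle term is $\frac12\int_0^1(\E|u_t|^2-\sum_kc_k\E|u_t^k|^2)\,dt$. Substitute $\E|u_t^k|^2=\E|P_ku_t|^2-\E|e_t^k|^2$ and use \eqref{eq:id}. Finally, $f(K)$ is attained by a Gaussian $W$, so $T=f(K)$.
\end{proof}

\section{Uniqueness and Stability of the Gaussian Auxiliary RV}

From here on $\alpha_i\le\bar\alpha<1$ for all $i$, and $(K,\lambda,\Psi)$ is a stationary triple. The next lemma shows that a symmetric matrix is small if it is nearly annihilated by $A_0$ and nearly commutes with the $P_k$.

\begin{lemma}\label{lem:alg}
Let $\mu=\nu^{-1/2}(1-\bar\alpha)^{-1}$ and $C_0=1+L\mu$. For every symmetric matrix $H$, and for both $\|\cdot\|_*=\|\cdot\|_F$ and $\|\cdot\|_*=\|\cdot\|_1$,
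\[
\|H\|_*\le C_0\Big(\|A_0H\|_*+\sum_kc_k\|P_kHP_k^\perp\|_*\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal V_i$ be the range of $U_i^T$. It contains the range of $A_i$. Take vectors $x_j=U_j^Tz_j\in\mathcal V_j$, and let $w\in\R^p$ have blocks $K_{jj}^{-1/2}z_j$. By Lemma~\ref{lem:kkt}(b),
\[
\Big|\sum_jx_j\Big|^2=w^TKw\ge\nu\,w^T\bd(K)w=\nu\sum_j|x_j|^2 .
\]
For $x\in\mathcal V_i$, apply this to $A_0x=(x-A_ix)-\sum_{j\ge1,\,j\ne i}A_jx$. Since $\|A_i\|\le\bar\alpha$,
\[
|A_0x|\ge\sqrt\nu\,|x-A_ix|\ge|x|/\mu .
\]
So there is a matrix $M_i$ with $\|M_i\|\le\mu$ and $M_iA_0x=x$ on $\mathcal V_i$. In particular $M_iA_0A_i=A_i$, and
\[
A_iH=M_iA_0(A_iH-HA_i)+M_i(A_0H)A_i .
\]
Now $P_kH-HP_k=P_kHP_k^\perp-(P_kHP_k^\perp)^T$ and $\|A_0\|\le1$. Hence
\[
\|A_iH\|_*\le2\mu\sum_{k\in\cJ_i}c_k\|P_kHP_k^\perp\|_*+\mu\|A_0H\|_* .
\]
Insert this in $H=A_0H+\sum_{i\ge1}A_iH$, and note that $2\mu\le C_0$.
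\end{proof}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:source}, \eqref{eq:kappa} and $0\le\alpha_i\le\bar\alpha<1$ for all $i$. Then $f$ has a unique minimizer $K$, and the following hold.

(a) There is a constant $C=C(L,\bar\alpha,\kappa)$ such that, for every $\delta>0$ and every auxiliary RV with $F(W)\le T+\delta$,
\begin{equation}\label{eq:main}
D(W)=\E\,D\big(\PP_{X|W}\,\|\,G(\E[X|W],K)\big)\le C\,\delta\,\big(p+\ln^+(1/\delta)\big).
\end{equation}

(b) $F(W)=T$ if and only if $X-\E[X|W]$ has law $G(0,K)$ and is independent of $W$. In that case $\E[X|W]\sim G(0,Q-K)$, and $X$ and $W$ are conditionally independent given $\E[X|W]$.
\end{theorem}

\begin{proof}
We prove (a) and (b) for the matrix $K$ of any stationary triple, and deduce uniqueness at the end. The letter $C$ denotes constants that depend only on $L$, $\bar\alpha$ and $\kappa$. Put $\Lambda=p+\ln^+(1/\delta)\ge1$. By Theorem~\ref{thm:deficit},
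\begin{equation}\label{eq:eps}
\int_0^1\epsilon(t)\,dt\le2\delta .
\end{equation}
We must bound $D(W)=\Gamma(1)$. Steps 1 and 2 bound $\Gamma(1/2)$, and Step 3 passes from $t=1/2$ to $t=1$. We use $\sum_kc_k\le L$ throughout.

\emph{Step 1: a tail bound.} By Lemma~\ref{lem:kkt}(b), the Gaussian vector $\widetilde X=K^{-1/2}X$ has covariance at most $(L/\nu)I$. Also $|Y|^2\le2|\widetilde X|^2+2\E[|\widetilde X|^2|W]$. With $a=16L/\nu$, Jensen's inequality gives
\[
\E e^{|Y|^2/a}\le\E e^{4|\widetilde X|^2/a}\le2^{p/2}.
\]
For $s\le3/4$, put $Z_s^k=\frac12\big(\E[|Y|^2|\cF_s]+\E[|Y|^2|\cF_s^k]\big)$. By Jensen's inequality again, $\E e^{Z_s^k/a}\le2^{p/2}$. The identity $(1-s)e_s^k=P_k(\E[Y|\cF_s]-\E[Y|\cF_s^k])$ and the formula for $H_s^k$ give
\[
|e_s^k|^2\le64Z_s^k,\qquad H_s^k\preceq32Z_s^k\,I .
\]
Let $z=2a\Lambda$. For $x>z$ we have $x^2\le8a^2e^{x/(2a)}\le8a^2e^{x/a}e^{-\Lambda}$. Therefore
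\[
\E\big[(Z_s^k)^2;\,Z_s^k>z\big]\le8a^2\,2^{p/2}e^{-\Lambda}\le8a^2\delta .
\]
Splitting according to whether $Z_s^k\le z$, we obtain
\begin{equation}\label{eq:drift}
\sum_kc_k\E\big[(e_s^k)^TH_s^ke_s^k\big]\le32\sum_kc_k\E\big[Z_s^k|e_s^k|^2\big]\le C\big(\Lambda\,\epsilon(s)+\delta\big),\qquad s\le\tfrac34 .
\end{equation}

\emph{Step 2: early times.} We have $dB_t^k=P_k\,dY_t-u_t^k\,dt=P_k\,dB_t+e_t^k\,dt$. Thus
\[
de_t^k=(P_kH_t-H_t^k)\,dB_t-H_t^ke_t^k\,dt .
\]
Apply It\^o's formula to $|e_t^k|^2$ and to $u_t^TA_0u_t$, both of which start at zero. This yields
\begin{equation}\label{eq:ito}
\int_0^t\E\Big[\|A_0^{1/2}H_s\|_F^2+\sum_kc_k\|P_kH_s-H_s^k\|_F^2\Big]ds=\epsilon(t)+2\int_0^t\sum_kc_k\E\big[(e_s^k)^TH_s^ke_s^k\big]ds .
\end{equation}
Note that $(P_kH_s-H_s^k)P_k^\perp=P_kH_sP_k^\perp$. By Lemma~\ref{lem:alg} in the Frobenius norm and the Cauchy--Schwarz inequality, the bracket on the left of \eqref{eq:ito} is at least $\|H_s\|_F^2/((L+1)C_0^2)$. By It\^o's isometry, $g(t)=\int_0^t\E\|H_s\|_F^2\,ds$, so $g$ is nondecreasing. Combining \eqref{eq:eps}, \eqref{eq:drift} and \eqref{eq:ito} gives
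\[
g(1/2)\le g(t)\le C\big(\epsilon(t)+\Lambda\delta\big),\qquad\tfrac12\le t\le\tfrac34 .
\]
Average over $t\in[1/2,3/4]$ and use \eqref{eq:eps} once more. This gives
\begin{equation}\label{eq:early}
\Gamma(1/2)\le\tfrac14g(1/2)\le C\Lambda\delta .
\end{equation}

\emph{Step 3: late times.} Fix $t\in[1/2,1)$. Let $J=\E[u_tu_t^T]$, so that $\|J\|_1=g(t)$. The definition of $u_t$ gives
\[
u_t-\frac{Y_t}{t}=-\frac{\E[b_t|\cF_t]}{t(1-t)} .
\]
The vector $P_k^\perp b_t$ has mean zero and is independent of $(W,P_kY_t)$. Hence
\[
\E[P_k^\perp u_t\,|\,W,P_kY_t]=\zeta^k/t,\qquad\text{where }\zeta^k=\E[P_k^\perp Y_t\,|\,W,P_kY_t].
\]
Since $u_t^k$ is a function of $(W,P_kY_t)$ and $P_ku_t=e_t^k+u_t^k$,
\begin{equation}\label{eq:J}
P_kJP_k^\perp=\E[e_t^ku_t^T]P_k^\perp+t^{-1}\E[u_t^k(\zeta^k)^T].
\end{equation}
A law with mean $\zeta$ has relative entropy at least $|\zeta|^2/(2t)$ with respect to $G(0,tI)$. Apply this to the conditional law of $P_k^\perp Y_t$ given $(W,P_kY_t)$. The chain rule for relative entropy then gives $\E|\zeta^k|^2\le2t\,\Gamma(t)$.

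For random vectors $x,y$ we have $\|\E[xy^T]\|_1\le(\E|x|^2\,\E|y|^2)^{1/2}$. Also $\E|u_t^k|^2\le g(t)$ and $A_0^2\preceq A_0$. From \eqref{eq:J} and $t\ge1/2$ we obtain
\[
\|P_kJP_k^\perp\|_1\le\sqrt{g(t)}\Big(\sqrt{\E|e_t^k|^2}+2\sqrt{\Gamma(t)}\Big),\qquad\|A_0J\|_1\le\sqrt{g(t)\,\epsilon(t)} .
\]
Lemma~\ref{lem:alg} in the trace norm now gives $g(t)\le C\sqrt{g(t)}\,\big(\sqrt{\epsilon(t)}+\sqrt{\Gamma(t)}\big)$. Consequently
\[
2\Gamma'(t)=g(t)\le C\big(\epsilon(t)+\Gamma(t)\big),\qquad\tfrac12\le t<1 .
\]
The function $\Gamma$ is absolutely continuous on $[1/2,1]$. By Gronwall's inequality and \eqref{eq:eps}, $\Gamma(1)\le C(\Gamma(1/2)+\delta)$. Together with \eqref{eq:early}, this proves (a).

\emph{Step 4: equality and uniqueness.} If $F(W)=T$, let $\delta\downarrow0$ in \eqref{eq:main}. Then $D(W)=0$, which is the condition in (b). Conversely, that condition gives $F(W)=f(K)=T$. Under it, $\PP_{X|W}$ depends on $W$ only through $m$, and dividing characteristic functions shows that $m\sim G(0,Q-K)$.

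If $K'$ is any minimizer of $f$, then the Gaussian $W$ with $Q_{X|W}=K'$ is optimal. By (b), $K'=K$.
\end{proof}

\begin{remark}\label{rem:one}
The theorem can fail when a weight equals one. Let $X_1,X_2$ be independent standard scalar Gaussian RVs, with $\Delta_1<1$, $\alpha_1=1$ and $\alpha_2\le1$. Every $W$ satisfies $I(X;W)\ge I(X_1;W)+I(X_2;W)$ and $I(X_i;W)+R_{X_i|W}(\Delta_i)\ge R_{X_i}(\Delta_i)$. Hence $F(W)\ge R_{X_1}(\Delta_1)+\alpha_2R_{X_2}(\Delta_2)$. Equality holds for every function $W$ of the optimal reproduction $\widehat X_1$ of $X_1$. In particular, the sign of $\widehat X_1$ is optimal, and its conditional laws are not Gaussian.
\end{remark}

\begin{remark}\label{rem:bump}
The Brascamp--Lieb deficit, which is the middle term of \eqref{eq:deficit}, does not bound relative entropy by itself. Suppose $K\ne Q$, so that $A_0$ has a nonzero null vector $v$. Replace $Y$ by $Z+\xi v$, where $Z\sim G(0,I)$ and $\xi$ is an independent centered two-valued RV, and let $W$ be constant. The deficit is $\sum_kc_kI(P_kY;\xi)-I(Y;\xi)\le L\,H(\xi)$, which can be made arbitrarily small. The relative entropy is at least $\frac12|v|^2\E\xi^2-H(\xi)$, which is unbounded in $|v|$. Step 1 excludes such laws by using the Gaussian marginal of $X$.
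\end{remark}

Theorem~\ref{thm:main} also applies to codes, with a bound that does not depend on the block length.

\begin{corollary}\label{cor:codes}
Under the assumptions of Theorem~\ref{thm:main}, consider a code for $n$ independent copies $X(1),\dots,X(n)$ of $X$. Suppose that its expected distortions per letter are at most $\Delta_i$ and that its rates satisfy $R_0+\sum_i\alpha_iR_i\le T+\delta$. Let $S_0$ be the common message, $W_t=(S_0,X(1),\dots,X(t-1))$ and $m_t=\E[X(t)|W_t]$. Then
\[
\frac1n\sum_{t=1}^n\E\,D\big(\PP_{X(t)|W_t}\,\|\,G(m_t,K)\big)\le C\delta\big(p+\ln^+(1/\delta)\big).
\]
\end{corollary}

\begin{proof}
The chain rule gives $nR_0\ge\sum_tI(X(t);W_t)$ and $nR_i\ge\sum_tI(X_i(t);\widehat X_i(t)|W_t)$. Let $N$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For the source $X(N)$, the RV $W=(N,W_N)$ then satisfies $F(W)\le T+\delta$. Apply \eqref{eq:main}.
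\end{proof}

The next corollary identifies the dimension of the Gaussian auxiliary RV.

\begin{corollary}\label{cor:dim}
Under the assumptions of Theorem~\ref{thm:main}, the least dimension of an optimal jointly Gaussian $W$ is $r=\rank(Q-K)$, and $r\le p-\max_ip_i$. If $L=2$ and $\Delta_1,\Delta_2$ are sufficiently small, then $r$ is the number of canonical correlations $\rho_j$ of $(X_1,X_2)$ for which
\[
\alpha_1\alpha_2\rho_j^2>(1-\alpha_1)(1-\alpha_2).
\]
\end{corollary}

\begin{proof}
For an optimal jointly Gaussian $W$, the vector $\E[X|W]$ is an affine function of $W$ with covariance $Q-K$. So $W$ has dimension at least $r$, and $W=\E[X|W]$ attains this. By Lemma~\ref{lem:kkt}(b), $\rank\Psi\ge\max_ip_i$. Since $\Psi(Q-K)=0$, the bound on $r$ follows.

Let $L=2$, and consider \eqref{eq:kkt} with $G_i=K_{ii}^{-1}$. This system is invariant under invertible linear changes of $X_1$ and of $X_2$. So we may take $Q$ to be a direct sum of blocks $Q^{(j)}=\left(\begin{smallmatrix}1&\rho_j\\\rho_j&1\end{smallmatrix}\right)$ and of scalar blocks equal to $1$. On a scalar block that belongs to $X_i$, the system is solved by $K=1$ and $\Psi=1-\alpha_i$.

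On the block $Q^{(j)}$, apply Lemma~\ref{lem:kkt} with distortions below $\nu$. Part (b) forces $G_i=K_{ii}^{-1}$, so we obtain a solution $K^{(j)}$, and $\rank(Q^{(j)}-K^{(j)})\le1$ by the first paragraph. By uniqueness, this rank is zero exactly when $(Q^{(j)})^{-1}\succeq\diag(\alpha_1,\alpha_2)$. The latter is equivalent to $\alpha_1\alpha_2\rho_j^2\le(1-\alpha_1)(1-\alpha_2)$.

Take the direct sum of these solutions and return to the original coordinates. The result is a stationary triple, with $\lambda_i=p_i/\Delta_i$, as soon as $K_{ii}\succeq(\Delta_i/p_i)I$ for $i=1,2$. By Theorem~\ref{thm:deficit}, its matrix $K$ is the minimizer.
\end{proof}

We next show that \eqref{eq:main} has the correct order.

\begin{theorem}\label{thm:sharp}
(a) Under the assumptions of Theorem~\ref{thm:main}, suppose that $r\ge1$. There is a $c>0$, depending on the source, weights and distortions, such that for every $\delta\in(0,1]$ some $W$ satisfies $F(W)\le T+\delta$ and $D(W)\ge c\,\delta\ln(e/\delta)$.

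(b) Let $L=2$, $p_1=p_2=n$, $\alpha_1=\alpha_2=3/4$, $\Delta_1=\Delta_2=n/2$ and $Q=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)\otimes I_n$, so that one can take $\kappa=1/2$. There is an absolute constant $c>0$ such that for all $n$ and all $\delta\in(0,1]$, some $W$ satisfies $F(W)\le T+\delta$ and $D(W)\ge c\,\delta\,(p+\ln(1/\delta))$.
\end{theorem}

\begin{proof}
Let $X=W^*+Z$ be the optimal Gaussian realization. Put
\[
\xi=|K^{-1/2}W^*|^2,\qquad s=\|K^{-1/2}(Q-K)K^{-1/2}\|>0,\qquad\eta=\delta/L,
\]
and note that $\E\xi\ge s$. Choose $b$ such that $\PP(\xi\ge b)=\eta$. Let $W=W^*$ when $\xi<b$, and let $W$ be the unordered pair $\{W^*,-W^*\}$ when $\xi\ge b$.

Then $W$ is a function of $W^*$ and $H(W^*|W)=\eta\ln2$. Hence $I(X;W)\le I(X;W^*)$. Moreover, any reproduction satisfies $I(X_i;\widehat X_i|W)\le I(X_i;\widehat X_i|W^*)+H(W^*|W)$. It follows that $F(W)\le T+L\eta\ln2\le T+\delta$.

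On $\{\xi\ge b\}$, the conditional law of $X$ has mean zero and covariance $K+W^*W^{*T}$. By the maximum entropy bound, its relative entropy with respect to $G(0,K)$ is at least $\frac12\chi(\xi)$, where $\chi(x)=x-\ln(1+x)$. The function $\chi$ is convex and increasing, with $\chi(0)=0$. Also $\E[\xi|\xi\ge b]\ge\max(\E\xi,b)\ge s$. Therefore
\[
D(W)\ge\frac\eta2\,\frac{\chi(s)}{s}\,\max(\E\xi,b).
\]
The RV $\xi$ is at least $s$ times the square of a standard Gaussian RV. So $\eta\ge c_0e^{-b/s}$ for an absolute constant $c_0>0$, which gives $s\ln(1/\delta)\le b+s\ln(1/c_0)$. Thus, for an absolute constant $c_1>0$,
\[
D(W)\ge c_1\,\frac{\delta}{L}\,\frac{\chi(s)}{s}\,\big(\E\xi+s\ln(1/\delta)\big).
\]
This proves (a). In (b), a stationary triple is
\[
K=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}\otimes I_n,\qquad\lambda_1=\lambda_2=2,\qquad\Psi=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes I_n ,
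\]
for which $\alpha_iG_i=I_n$. Here $s=1/2$ and $\E\xi=p/4$, which proves (b).
\end{proof}

\section{Finite and Countable Valued Auxiliary RVs}

By Theorem~\ref{thm:main}(b), no discrete $W$ is optimal when $r\ge1$. We now determine the order of the exponent of the loss. Let $T_M$ be the infimum of $F(W)$ over RVs with at most $M$ values. Let $T^{(h)}$ be the infimum over discrete RVs with $H(W)\le h$.

\begin{theorem}\label{thm:discrete}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $r=\rank(Q-K)\ge1$. There are constants $c,C>0$, depending on the source, weights and distortions, such that for all sufficiently large $M$ and $h$,
\begin{align*}
\exp(-CM^{1/r})&\le T_M-T\le\exp(-cM^{1/r}),\\
\exp(-Ce^{2h/r})&\le T^{(h)}-T\le\exp(-ce^{2h/r}).
\end{align*}
\end{theorem}

\begin{proof}
Choose an invertible matrix $S$ with $SKS^T=I$ and $SQS^T=I+\diag(\Sigma,0)$, where $\Sigma=\diag(s_1,\dots,s_r)\succ0$. Let $X'\sim G(0,I+\Sigma)$ consist of the first $r$ coordinates of $SX$. The other coordinates are standard Gaussian and independent of $X'$. Write $\gamma_A$ for the density of $G(0,A)$ on $\R^r$.

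\emph{Lower bounds.} Let $W$ be discrete with $\delta=\delta(W)\le1$. By \eqref{eq:main}, $D(W)\le C\sqrt\delta$. Let $V=\E[X'|W]$, with characteristic function $\phi_V$. By data processing, the relative entropy of $X'$ with respect to $V$ plus independent $G(0,I)$ noise is at most $D(W)$. Pinsker's inequality then gives
\begin{equation}\label{eq:cf}
|\phi_V(\omega)-\psi(\omega)|\le C\delta^{1/4}e^{|\omega|^2/2},\qquad\psi(\omega)=e^{-\omega^T\Sigma\omega/2},\qquad\omega\in\R^r .
\end{equation}

Suppose that $W$ has at most $M$ values. We follow the method of \cite{MWY}. Let $N=\lfloor M^{1/r}\rfloor+1$, and index matrices by $k,l\in\{0,\dots,N-1\}^r$. The matrix with entries $\phi_V((k-l)/\sqrt N)$ has rank at most $M<N^r$, so it is singular. The matrix with entries $\psi((k-l)/\sqrt N)$ is a Kronecker product of $r$ Toeplitz matrices. By Poisson summation, their symbols satisfy
\[
\sum_{n\in\mathbb Z}e^{-s_jn^2/(2N)}e^{\mathrm{i}n\theta}=\sqrt{\frac{2\pi N}{s_j}}\sum_{n\in\mathbb Z}e^{-N(\theta+2\pi n)^2/(2s_j)}\ge e^{-CN},\qquad|\theta|\le\pi .
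\]
So the least eigenvalue of the second matrix is at least $e^{-CrN}$. By \eqref{eq:cf}, the two matrices differ in operator norm by at most $CN^r\delta^{1/4}e^{rN/2}$. Hence $\delta\ge e^{-C'N}$.

Suppose instead that $H(W)\le h$. Then $V$ has an atom $v$ of probability at least $e^{-h}$. For $b>0$, the probability density $b^{-r}\prod_j\max\{0,1-|\omega_j|/b\}$ has a nonnegative Fourier transform, equal to one at the origin. Evaluate this transform at $V-v$ and take expectations. With \eqref{eq:cf}, this gives
\[
e^{-h}\le b^{-r}\int_{[-b,b]^r}|\phi_V(\omega)|\,d\omega\le b^{-r}\int_{\R^r}\psi(\omega)\,d\omega+C\delta^{1/4}e^{rb^2/2}.
\]
Choose $b$ so that the first term on the right equals $e^{-h}/2$. Then $b^2$ is a constant multiple of $e^{2h/r}$, and $\delta\ge\exp(-C'e^{2h/r})$.

\emph{Upper bounds.} Let $\tau>0$ be small. We write $o_\tau$ for any quantity that is $O(e^{-c/\tau^2})$ for some $c>0$. Let $\pi$ be the probability law on $\tau\mathbb Z^r$ proportional to $\gamma_\Sigma$, and let $q(x)=\sum_v\pi(v)\gamma_I(x-v)$. With $\Sigma'=\Sigma(I+\Sigma)^{-1}$,
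\[
\gamma_\Sigma(v)\,\gamma_I(x-v)=\gamma_{I+\Sigma}(x)\,\gamma_{\Sigma'}(v-\Sigma'x).
\]
For a fixed $A\succ0$, Poisson summation gives $\tau^r\sum_v\gamma_A(v-y)=1+o_\tau$ uniformly in $y$. Hence $\pi(v)=(1+o_\tau)\tau^r\gamma_\Sigma(v)$ and $q(x)=(1+o_\tau)\gamma_{I+\Sigma}(x)$, uniformly in $v$ and $x$. Define $V$ by
\[
\PP(V=v\,|\,X)=\pi(v)\,\gamma_I(X'-v)/q(X'),
\]
and put $a(v)=S^{-1}(v,0)$. The law of $(V,X-a(V))$ has density $1+o_\tau$, uniformly, with respect to $\pi\otimes G(0,K)$. In particular $\E|X'-V|^2=r+o_\tau$. Since replacing $\PP_V$ by $\pi$ can only increase the expected log-likelihood ratio,
\[
I(X;V)\le\E\ln\frac{\gamma_I(X'-V)}{q(X')}=\frac12\ln\det(I+\Sigma)+o_\tau=\frac12\ln\frac{\det Q}{\det K}+o_\tau .
\]

Let $W=V$ if $\|V\|_\infty\le1/\tau$, and $W=0$ otherwise. Then $W$ takes at most $(2\tau^{-2}+1)^r$ values, and
\[
H(W)\le H(V)\le\E\ln\frac1{\pi(V)}=r\ln(1/\tau)+O(1).
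\]
Since $\E|V-W|^2=o_\tau$, the second moment matrix $K'$ of $X-a(W)$ equals $K+o_\tau$.

Pass $E_i(X-a(W))$ through the optimal linear Gaussian test channel for $G(0,K'_{ii})$, and add $E_ia(W)$ to the output. The distortion depends only on second moments, so it is at most $\Delta_i$. By the maximum entropy bound, the conditional information given $W$ is at most $R_i^G(K'_{ii})$. As $R_i^G$ is Lipschitz, $R_{X_i|W}(\Delta_i)\le R_i^G(K_{ii})+o_\tau$. Together with $I(X;W)\le I(X;V)$, this gives $F(W)\le T+o_\tau$. Taking $\tau^{-2}$ to be a small constant multiple of $M^{1/r}$, or of $e^{2h/r}$, completes the proof.
\end{proof}

\section{Concluding Remarks}

For nondegenerate multivariate Gaussian sources and private weights below one, the Gaussian auxiliary RV of the Gray--Wyner problem is the only optimizer, up to information that is irrelevant to the source. An excess weighted rate $\delta\le1$ allows a departure from it of order at most $\delta(p+\ln(1/\delta))$ in relative entropy, and this order cannot be improved. The rank of $Q-K$ gives both the least dimension of a Gaussian optimizer and the rate at which discrete auxiliary RVs approach the optimum. We have not determined the constants in the exponents of Theorem~\ref{thm:discrete}, or the best dependence of the constant in \eqref{eq:main} on $\bar\alpha$ and $\kappa$.

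\end{document}
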